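\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Over the Edge:\\ A Sharp Central Limit Theorem for\\ Antithetic Latin Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Latin hypercube places its points inside their cells by means of dependent, typically antithetic, offsets. Casarin, Craiu, Frattarolo and Robert state that, for bounded integrands, the central limit theorem does not depend on the law of the offsets. We show that an additional condition is needed, and we find the exact one. For every square-integrable integrand, arbitrary dependence among the offsets and any number of iterations, the scaled error is asymptotically the usual Gaussian plus an explicit independent term. This yields: i) necessary and sufficient conditions for the central limit theorem; ii) its validity under all offsets for monotone square-integrable integrands; iii) a Berry--Esseen bound that is uniform over the offsets; and iv) sharp smoothness thresholds for the main antithetic schemes. We also prove that, with offsets sampled on line segments, convergence is arbitrarily slow for a generic continuous integrand.
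\end{abstract}
{\it Keywords: Antithetic variables, Central limit theorem, Latin hypercube sampling, Riemann sums, Variance reduction}

\section{Introduction}

Monte Carlo integration estimates $I=\int_{[0,1]^p}f(u)\,du$ by $\bar X_d=d^{-1}\sum_{l=1}^d f(\U_l)$, where each $\U_l$ is uniform on the cube. Dependence among the points can lower the variance. Confidence intervals then require a limit theorem for
\[
S_d(f)=\sqrt d\,(\bar X_d-I).
\]

The Latin hypercube of McKay, Beckman and Conover (1979) has two sources of randomness. Random permutations assign each point to a cell of side $1/d$, and independent uniform \emph{offsets} place it inside that cell. Its behavior is governed by the non-additive part of $f$,
\[
r(u)=f(u)-I-\sum_{i=1}^p\bigl(\E[f(\U)\mid U^i=u_i]-I\bigr),\qquad \sigma^2=\sigma^2(f)=\int r^2,
\]
where $\U$ is uniform. Stein (1987) identified $\sigma^2$ as the limiting variance. Owen (1992) proved that
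\begin{equation}\label{clt}
S_d(f)\Longrightarrow\mathcal N(0,\sigma^2),\qquad d\to\infty,
\end{equation}
for bounded $f$, and Loh (1996) obtained a Berry--Esseen bound under a third moment condition. Hakimi (2025) transferred these results to $Z$-estimators. All of this work concerns independent offsets.

Dependent offsets connect the method with antithetic sampling. Craiu and Meng (2005) use the output of one Latin hypercube as the offsets of the next. Aistleitner, Hofer and Tichy (2012) allow arbitrary offsets in a rank-based scheme, for right-continuous integrands of bounded Hardy--Krause variation. The closest work to ours is Casarin, Craiu, Frattarolo and Robert (2021), henceforth CCFR. They unify many antithetic constructions as sampling on line segments and use them as offsets. Their Theorem~5 asserts \eqref{clt} for every bounded $f$ and every offset law.\footnote{Statements and numbering refer to the arXiv version of CCFR.} In this generality the assertion is false.

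\begin{example}[Equal offsets]\label{ex:equal}
Let $p=1$, so that $\sigma=0$, and let all offsets equal one uniform variable $W$. The sample is the grid $(k+W)/d$, $0\le k<d$. For $0<\alpha<1$ take the continuous function
\[
w_\alpha(x)=\sum_{n\ge0}2^{-n\alpha}\cos(2\pi2^nx).
\]
Averaging over the grid removes the frequencies that are not multiples of $d$. Hence $S_d(w_\alpha)=d^{1/2-\alpha}w_\alpha(W)$ when $d$ is a power of $2$, and \eqref{clt} fails for $\alpha\le1/2$.
\end{example}

The argument in CCFR compares the moments of $\bar X_d$ under two offset laws up to $o(1)$ (their Lemma~6). The method of moments needs $o(d^{-k/2})$ for the $k$-th central moment. The problem is not confined to positively dependent offsets. For the constant-sum scheme used in their experiments, \eqref{clt} fails for a H\"older function of exponent $1/4$.

We replace the assertion by a theorem that decides every case. It drops boundedness, allows dependence between coordinates, and lets the number of Latin hypercube iterations grow with $d$ or be infinite. From it we characterize the integrands for which the offsets are irrelevant, and the offsets for which \eqref{clt} holds for all integrands.

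Section~\ref{sec:setup} sets up the sampling scheme. Section~\ref{sec:clt} contains the limit theorem, the two characterizations and the rate. Section~\ref{sec:special} treats specific antithetic constructions, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

\section{Sampling with Dependent Offsets}\label{sec:setup}

\subsection{Generalized Latin Hypercubes}

The dimension $p$ is fixed, $d\ge2$, and $L^q=L^q([0,1]^p)$.

\begin{definition}[Generalized Latin Hypercube]
Let $\pi_{t,i}$, $t\ge1$, $1\le i\le p$, be independent uniform bijections from $\{1,\dots,d\}$ to $\{0,\dots,d-1\}$. Let the offsets $\V=(\V_1,\dots,\V_d)$ be independent of them, with each $\V_l$ uniform on $[0,1]^p$ and an otherwise arbitrary joint law. The sample with $T\in\{1,2,\dots,\infty\}$ iterations is
\begin{equation}\label{glh}
U_l^i=\sum_{t=1}^T\frac{\pi_{t,i}(l)}{d^t}+\frac{V_l^i}{N},\qquad N=d^T,
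\end{equation}
the last term being absent if $T=\infty$. A \emph{design} is a choice, for each $d$, of $T=T_d$ and of the law of $\V$.
\end{definition}

We speak of \emph{product offsets} when the $p$ vectors $(V_1^i,\dots,V_d^i)$ are independent and identically distributed. The setting of CCFR is $T=1$ with product offsets. The ordinary Latin hypercube is $T=1$ with independent $\V_l$, and we write $S_d^0$ for its scaled error.

We need the variance bound of Owen (1997) in a form that allows a different function for each point.

\begin{lemm}[Permutation Variance]\label{lem:var}
Let $(\pi_j)$ be a finite or countable family of independent uniform bijections as above, and let $\xi_l=(\pi_j(l))_j$. For square-integrable functions $a_1,\dots,a_d$,
\[
\Var\sum_{l=1}^da_l(\xi_l)\le\frac d{d-1}\sum_{l=1}^d\Var a_l(\xi_l).
\]
\end{lemm}

\subsection{The Rectangle Rule}

Averaging over the permutations in \eqref{glh} produces a shifted rectangle rule. Its error is
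\[
R_Nf(v)=N^{-p}\sum_{k\in\{0,\dots,N-1\}^p}f\Bigl(\frac{k+v}N\Bigr)-\int f,\qquad R_\infty f=0 .
\]
Let $P_Nf$ be the step function obtained by averaging $f$ over each cell of side $1/N$. Let $\omega_q(f,\delta)$ be the supremum, over $i$ and $0<h\le\delta$, of the $L^q$ norm of $f(u+he_i)-f(u)$ on $\{u_i\le1-h\}$. A continuous $f$ is $\alpha$-H\"older if $\omega_\infty(f,\delta)=O(\delta^\alpha)$. We write $\hat f(k)$, $k\in\mathbb Z^p$, for the Fourier coefficients, and $|k|=\max_i|k_i|$. The next lemma collects standard facts.

\begin{lemm}[Rectangle Rule]\label{lem:rect}
Let $f\in L^2$ and let $M,N,K$ be positive integers.
\begin{itemize}
\item[(a)] $R_Nf$ has mean zero and $\widehat{R_Nf}(k)=\hat f(Nk)$ for $k\ne0$. Hence $R_MR_N=R_{MN}$.
\item[(b)] $\|R_{MN}f\|_q\le\|f-P_Nf\|_q\le2p\,\omega_q(f,1/N)$ for $q=1,2,\infty$.
\item[(c)] The function $L_Nf(u)=f(Nu\bmod1)$ has the same distribution as $f$, and $R_NL_Nf=f-\int f$.
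\item[(d)] If $f$ is continuous, $\sum_{|k|\ge K}|\hat f(k)|^2\le p\,\{\omega_\infty(f,1/K)^2+4\|f\|_\infty^2/K\}$.
\end{itemize}
\end{lemm}

\section{A Central Limit Theorem}\label{sec:clt}

\subsection{The General Case}

For a given design, with $N=d^{T_d}$, put
\[
G_d(g)=\frac1{\sqrt d}\sum_{l=1}^d\Bigl(g(\V_l)-\int g\Bigr),\qquad B_d(f)=G_d(R_Nf),\qquad \eps_d=\|f-P_df\|_2 .
\]
Note that $\eps_d\to0$ for every $f\in L^2$. Our main result shows that the offsets affect the limit only through $B_d$.

\begin{theo}[Convolution Theorem]\label{th:main}
For every $f\in L^2$ and every design,
\[
S_d(f)=Z_d+B_d(f)+\rho_d,\qquad \E\rho_d^2\le2\eps_d^2,
\]
where $Z_d=S_d(P_df)$ is a function of $\pi_{1,1},\dots,\pi_{1,p}$ alone and $Z_d\Rightarrow\mathcal N(0,\sigma^2)$. Moreover:
\begin{itemize}
\item[(a)] The central limit theorem \eqref{clt} holds if and only if $B_d(f)\to0$ in probability.
\item[(b)] Along any subsequence, $S_d(f)$ converges in law if and only if $B_d(f)$ does. If $B_d(f)\Rightarrow\nu$, then $S_d(f)\Rightarrow\mathcal N(0,\sigma^2)*\nu$.
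\item[(c)] $\Var S_d(f)=\sigma^2+\E B_d(f)^2+o(1)$.
\end{itemize}
\end{theo}

By (c), no choice of antithetic offsets brings the limiting variance below $\sigma^2$. By (a) and (c), $\Var S_d(f)\to\sigma^2$ implies \eqref{clt}.

\subsection{Integrands for Which the Offsets Are Irrelevant}

\begin{theo}\label{th:f}
Fix $f\in L^2$ and the sequence $(T_d)$.
\begin{itemize}
\item[(a)] \eqref{clt} holds for all offsets if and only if $\sqrt d\,\|R_Nf\|_1\to0$.
\item[(b)] $\Var S_d(f)\to\sigma^2$ for all offsets, or equivalently for all product offsets, if and only if $\sqrt d\,\|R_Nf\|_2\to0$.
\item[(c)] If $\sqrt d\,\|R_Nf\|_1\to\infty$, then for every probability law $\nu$ on $\mathbb R$ there are offsets such that $S_d(f)\Rightarrow\mathcal N(0,\sigma^2)*\nu$.
\end{itemize}
\end{theo}

\begin{rema}
Case (c) occurs for continuous integrands. Take $T=1$ and $f(u)=\sum_{n\ge1}n^{-2}\cos(2\pi(2^n)!\,u_1)$. Lemma~\ref{lem:rect}(a) gives $\|R_df\|_1\ge\frac12\lceil\log_2d\rceil^{-2}$.
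\end{rema}

The criterion in (a) covers monotone functions, which are the traditional target of antithetic sampling. They need be neither bounded nor continuous.

\begin{coro}\label{cor:f}
Let the offsets be arbitrary.
\begin{itemize}
\item[(a)] If $f\in L^2$ and $\omega_1(f,\delta)=o(\sqrt\delta)$, then \eqref{clt} holds for every $(T_d)$. This includes all linear combinations of square-integrable functions that are monotone in each variable.
\item[(b)] If $f$ is $\alpha$-H\"older and $\liminf T_d>1/(2\alpha)$, then \eqref{clt} holds. For fixed finite $T$ it can fail when $\alpha=1/(2T)$.
\item[(c)] If $f$ is $\alpha$-H\"older for some $\alpha>0$, then \eqref{clt} holds for every $(T_d)$ along a set of sample sizes of density one. The set depends only on $f$.
\end{itemize}
\end{coro}

\subsection{Offsets That Work for All Integrands}

\begin{theo}\label{th:V}
Fix a design with all $T_d$ finite. Let $\mathcal F$ be either $L^2$ or the set of measurable functions bounded by $1$ in absolute value.
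\begin{itemize}
\item[(a)] \eqref{clt} holds for all $f\in\mathcal F$ if and only if $G_d(g_d)\to0$ in probability for every sequence $g_d\in\mathcal F$ with $\|g_d\|_2\to0$.
\item[(b)] $\Var S_d(f)\to\sigma^2(f)$ for all $f\in L^2$ if and only if the sequence $\kappa_d=\sup_{\|g\|_2\le1}\E G_d(g)^2$ is bounded.
\end{itemize}
\end{theo}

With the second choice of $\mathcal F$, part (a) identifies exactly the offset laws for which the statement of CCFR is true. Neither condition involves $T_d$, so finitely many iterations cannot repair offsets that violate it.

\subsection{Rate of Convergence}

Let $\Phi$ be the standard normal distribution function. When $\sigma>0$, let $\Delta_d(f)$ be the supremum of $|\Prob(S_d(f)\le x)-\Phi(x/\sigma)|$ over $x\in\mathbb R$ and over all designs.

\begin{theo}\label{th:rate}
Let $f\in L^3$ and $\sigma>0$. There is a constant $C_f$ such that, for all designs and all $d$,
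\begin{equation}\label{mix}
\sup_x\Bigl|\Prob(S_d(f)\le x)-\E\,\Phi\Bigl(\frac{x-B_d(f)}\sigma\Bigr)\Bigr|\le C_f\,(d^{-1/2}+\eps_d^{2/3}),
\end{equation}
and $\Delta_d(f)\le C_f(d^{-1/2}+d\eps_d^2)$. In particular, if $f$ is $\alpha$-H\"older with $\alpha>1/2$, then
\[
\Delta_d(f)=O\bigl(d^{-\min(1/2,\,2\alpha-1)}\bigr).
\]
For $1/2<\alpha<3/4$ and $p\ge2$, the exponent $2\alpha-1$ cannot be improved.
\end{theo}

\section{Special Cases}\label{sec:special}

\subsection{Sampling on Line Segments}

A vector with standard uniform components has a \emph{line segment law} if
\begin{equation}\label{seg}
V_l=a_{lK}+b_{lK}W,\qquad l=1,\dots,d,
\end{equation}
where $K$ takes finitely many values and $W$ is standard uniform and independent of $K$. This contains the basic representation of CCFR. It includes rotation sampling, circulant variates, the Arvidsen--Johnsson construction, and their randomly permuted versions. No sequence of such laws satisfies \eqref{clt} for all bounded integrands.

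\begin{theo}\label{th:seg}
Suppose that, for every $d$, the number $T_d$ is finite and $(V_1^1,\dots,V_d^1)$ has a line segment law. Let $\gamma_d>0$ tend to zero. Then the set of $f\in C([0,1]^p)$ for which the sequence $(\bar X_d-I)/\gamma_d$ is tight is meager in the uniform norm. In particular, \eqref{clt} fails for a generic continuous integrand.
\end{theo}

The proof builds a function that is almost invariant under all the affine maps in \eqref{seg}. The strategy comes from ergodic theory. Almost invariant sets and Baire category rule out rates of convergence in del Junco and Rosenblatt (1979), and Schmidt (1981) relates such sets to amenability.

In the next two subsections $T$ is fixed and finite, and the offsets are product offsets.

\subsection{Circulant Variates}

The exchangeable version of the construction $C_d(\{1\})$ of CCFR is a uniform random permutation of
\begin{equation}\label{ccv}
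\Bigl(1-W,\ \frac W{d-1},\ \frac{1+W}{d-1},\ \dots,\ \frac{d-2+W}{d-1}\Bigr).
\end{equation}
With $T=1$ this gives the scheme of their numerical experiments.

\begin{prop}\label{pr:ccv}
For the offsets \eqref{ccv} and $f\in L^2$, \eqref{clt} holds if and only if $\sqrt d\,R_{d^T(d-1)}f\to0$ in measure. It holds for all $\alpha$-H\"older functions if and only if $\alpha>1/(2T+2)$.
\end{prop}

\subsection{Arvidsen and Johnsson}

The vector of Arvidsen and Johnsson (1982), randomly permuted or not, is
\begin{equation}\label{aj}
Y_1=W,\quad Y_l=(2^{l-2}W+\tfrac12)\bmod1\ \ (1<l<d),\quad Y_d=1-(2^{d-2}W\bmod1).
\end{equation}
It tolerates much rougher integrands. Logarithmic conditions like the one below are classical for sums $\sum_jg(2^jW)$ with a fixed $g$; see Ibragimov (1967).

\begin{prop}\label{pr:aj}
For the offsets \eqref{aj}, \eqref{clt} holds for all continuous $f$ with $\omega_\infty(f,\delta)=O((\log1/\delta)^{-\beta})$ if and only if $\beta>1/2$.
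\end{prop}

\begin{rema}
The counterexamples in Propositions~\ref{pr:ccv} and~\ref{pr:aj} depend on $u_1$ only, so they have $\sigma=0$. This is not essential. For $p\ge2$, adding $(u_1-\frac12)(u_2-\frac12)$ gives $\sigma=1/12$ and changes $B_d$ by $O(d^{-3/2})$.
\end{rema}

\subsection{Latin Hypercube Iterations and Independent Blocks}

The vector of Gaffke and R\"uschendorf (1981) consists of independent antithetic pairs, together with one independent constant-sum triple when $d$ is odd.

\begin{prop}\label{pr:good}
Both \eqref{clt} and $\Var S_d(f)\to\sigma^2$ hold for all $f\in L^2$ in each of the following cases: (a) $T_d=\infty$; (b) independent offsets and any $(T_d)$; (c) Gaffke--R\"uschendorf product offsets, randomly permuted or not, and any $(T_d)$.
\end{prop}

Case (a) is the constant-sum limit of the iteration of Craiu and Meng (2005). Table~\ref{tab} summarizes the thresholds.

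\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Offsets & \eqref{clt} holds for & \eqref{clt} can fail at\\\hline
Arbitrary & H\"older exponent $\alpha>1/(2T)$ & $\alpha=1/(2T)$\\
Circulant \eqref{ccv} & H\"older exponent $\alpha>1/(2T+2)$ & $\alpha=1/(2T+2)$\\
Arvidsen--Johnsson & logarithmic exponent $\beta>1/2$ & $\beta=1/2$\\
Gaffke--R\"uschendorf & all of $L^2$ & never\\
Independent & all of $L^2$ & never\\\hline
\end{tabular}
\caption{Range of the central limit theorem after $T<\infty$ iterations.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The conclusion of CCFR is correct for monotone and for Lipschitz integrands, whatever the offsets. For rougher integrands the offsets matter. The circulant, Arvidsen--Johnsson and Gaffke--R\"uschendorf vectors all have constant sum, and the values of Spearman's $\rho$ tabulated by CCFR for $d=4,5$ favor them in that order. Table~\ref{tab} ranks them in the opposite order. Concordance therefore does not measure robustness to rough integrands, and the criteria of Theorem~\ref{th:V} are a useful complement to it.

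One question is left open. For $p\ge2$, our proof of necessity in Theorem~\ref{th:f}(a) may use offsets that are dependent across coordinates. For product offsets, Theorem~\ref{th:f}(b) characterizes the integrands whose variance always converges to $\sigma^2$. We do not have an equally explicit criterion for convergence in law alone under all product offsets.

\appendix
\section{Proof of Theorems and Lemmas}

We use three published limit theorems.
\begin{itemize}
\item Owen (1992): if $f$ is bounded and measurable, then $S_d^0(f)\Rightarrow\mathcal N(0,\sigma^2)$.
\item Loh (1996), used only for Theorem~\ref{th:rate}: if $f\in L^3$, $\sigma>0$ and $s_d^2=\Var S_d^0(f)$, then $\sup_x|\Prob(S_d^0(f)\le s_dx)-\Phi(x)|=O(d^{-1/2})$.
\item Salem and Zygmund (1947), used only for Proposition~\ref{pr:aj}: if $W$ is standard uniform, then $\sqrt{2/n}\sum_{j=1}^n\cos(2\pi2^jW)\Rightarrow\mathcal N(0,1)$.
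\end{itemize}
We also use that $\sum_nM_n^{-\alpha}\cos(2\pi M_nx)$ is $\alpha$-H\"older when $0<\alpha<1$ and $M_{n+1}\ge2M_n$. Indeed, $\sum_nM_n^{-\alpha}\min(2,2\pi M_n\delta)=O(\delta^\alpha)$.

\subsection{Proof of Lemma \ref{lem:var}}
\begin{proof}
Let $\theta=-1/(d-1)$. If $\phi$ has mean zero on $\{0,\dots,d-1\}$ and $l\ne l'$, then $\E[\phi(\pi_j(l'))\mid\pi_j(l)]=\theta\phi(\pi_j(l))$. Write the orthogonal ANOVA decomposition $a_l=\sum_Aa_{l,A}$, indexed by finite sets $A$ of indices $j$. Each $a_{l,A}$ is a linear combination of products of mean-zero functions, one for each $j\in A$. By independence, $\E[a_{l',A}(\xi_{l'})\mid\xi_l]=\theta^{|A|}a_{l',A}(\xi_l)$. Therefore
\begin{equation}\label{varid}
\Var\sum_la_l(\xi_l)=\sum_{A\ne\emptyset}\Bigl(\sum_l\|a_{l,A}\|_2^2+\theta^{|A|}\sum_{l\ne l'}\langle a_{l,A},a_{l',A}\rangle\Bigr).
\end{equation}
The $d\times d$ matrix with diagonal entries $1$ and other entries $\theta^{|A|}$ has eigenvalues $1-\theta^{|A|}$ and $1+(d-1)\theta^{|A|}$. For $|A|\ge1$, both are at most $d/(d-1)$.
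\end{proof}

\subsection{Proof of Lemma \ref{lem:rect}}
\begin{proof}
If $\U$ is uniform, then so is $N\U\bmod1$, and
\[
R_Nf(v)=\E\bigl[f(\U)-\textstyle\int f\bigm|N\U\bmod1=v\bigr].
\]
This gives (a) and (c). It also shows that $R_{MN}$ is an $L^q$ contraction on functions of mean zero. Every cell of side $1/N$ contains the same number of nodes of $R_{MN}$, so $R_{MN}P_Nf=0$ almost everywhere. The first inequality in (b) follows.

For the second, $P_N$ is the product of the $p$ contractions $P_N^{(i)}$ that average in one variable. Hence $\|f-P_Nf\|_q\le\sum_i\|f-P_N^{(i)}f\|_q$. For $q=\infty$ each term is at most $\omega_\infty(f,1/N)$. For finite $q$, Jensen's inequality gives
\[
\|f-P_N^{(i)}f\|_q^q\le2N\int_0^{1/N}\omega_q(f,h)^q\,dh\le2\,\omega_q(f,1/N)^q .
\]

For (d), Parseval's identity applied to the periodic extension of $f$ gives
\[
\sum_k2(1-\cos2\pi k_ih)\,|\hat f(k)|^2\le\omega_\infty(f,h)^2+4h\|f\|_\infty^2 .
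\]
Average over $h\in[0,1/K]$. The averaged weight is at least $1$ when $|k_i|\ge K$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Almost surely, the cell of side $1/d$ containing $\U_l$ is determined by $(\pi_{1,i}(l))_i$. So $Z_d$ is a function of these permutations. It has mean zero, is independent of $\V$, and is the same for all designs.

Given $\V$, the point $\U_l$ is uniform on the grid $(k+\V_l)/N$, or on the whole cube if $T=\infty$. Thus $B_d(f)=\E[S_d(f)\mid\V]$. With $h=f-P_df$ we obtain $\rho_d=S_d(h)-\E[S_d(h)\mid\V]$. Apply Lemma~\ref{lem:var}, conditionally on $\V$, to the family $(\pi_{t,i})$:
\[
\E\rho_d^2\le\frac2d\sum_l\E\Var\bigl(h(\U_l)\mid\V\bigr)\le2\eps_d^2 .
\]

For independent offsets and any $h\in L^2$, the same computation gives
\begin{equation}\label{ord}
\E S_d^0(h)^2\le2\,\E\Var\bigl(h(\U_1)\mid\V\bigr)+\Var\E\bigl[h(\U_1)\mid\V\bigr]\le2\|h\|_2^2 .
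\end{equation}
The map $f\mapsto r$ is an orthogonal projection, so $|\sigma(f)-\sigma(f')|\le\|f-f'\|_2$. Approximate $f$ in $L^2$ by bounded functions $f'$. Since \eqref{ord} is uniform in $d$, Owen's theorem gives $S_d^0(f)\Rightarrow\mathcal N(0,\sigma^2)$. By \eqref{ord} again, $\|S_d^0(f)-Z_d\|_2\le\sqrt2\,\eps_d$. Hence $Z_d\Rightarrow\mathcal N(0,\sigma^2)$.

By independence of $Z_d$ and $B_d$, for every real $t$,
\[
\E e^{\mathrm itS_d(f)}=e^{-\sigma^2t^2/2}\,\E e^{\mathrm itB_d(f)}+o(1).
\]
The Gaussian factor never vanishes, so L\'evy's continuity theorem gives (a) and (b).

For (c), identity \eqref{varid} gives
\[
\E Z_d^2=\sum_{A\ne\emptyset}\bigl(1+(d-1)\theta^{|A|}\bigr)\|(P_df)_A\|_2^2 .
\]
The coefficient is $0$ for $|A|=1$, and it is within $1/(d-1)$ of $1$ for $|A|\ge2$. Therefore
\begin{equation}\label{sd}
\bigl|\,\|Z_d\|_2-\sigma\bigr|\le\eps_d+\|f\|_2/(d-1).
\end{equation}
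It follows that $\|S_d-B_d\|_2\to\sigma$. Since $B_d=\E[S_d\mid\V]$ is orthogonal to $S_d-B_d$, part (c) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:f}}
\begin{proof}
Let $g=R_Nf$. For $q=1,2$ we have $\|B_d\|_q\le\sqrt d\,\|g\|_q$. Equality holds when $\V_1=\dots=\V_d$, and these are product offsets. With Theorem~\ref{th:main}, this proves (b) and the sufficiency in (a).

Let $A=\{g>0\}$, let $|A|$ be its volume, and put $b_d=\sqrt d\int_Ag=\sqrt d\,\|g\|_1/2$. Let $\zeta_d$ be a random variable with mean zero and values in $[-1,1]$. Given $\zeta_d$, draw the $\V_l$ independently from the density
\[
1+\zeta_d\,(\mathbf 1_A-|A|),
\]
which takes values in $[0,2]$. Unconditionally each $\V_l$ is uniform. Moreover $\E[B_d\mid\zeta_d]=b_d\zeta_d$, and $\Var(B_d\mid\zeta_d)\le2\|g\|_2^2\le2\eps_d^2$ by Lemma~\ref{lem:rect}(b). Hence
\begin{equation}\label{coin}
\|B_d-b_d\zeta_d\|_2\to0 .
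\end{equation}
Taking $\zeta_d$ to be a fair sign shows that $b_d\to0$ is necessary in (a).

For (c), suppose $b_d\to\infty$. Let $Y$ have law $\nu$, and let $Y_d$ be $Y$ clipped to $[-\sqrt{b_d},\sqrt{b_d}]$, with mean $m_d$. For large $d$, let $b_d\zeta_d$ equal $-\operatorname{sign}(m_d)\,b_d$ with probability $|m_d|/(b_d+|m_d|)$, and $Y_d$ otherwise, the choice being independent of $Y$. Then $\zeta_d$ has mean zero and lies in $[-1,1]$. The exceptional probability is at most $b_d^{-1/2}$, so $b_d\zeta_d\Rightarrow\nu$. Now apply \eqref{coin} and Theorem~\ref{th:main}(b).
\end{proof}

\subsection{Proof of Corollary \ref{cor:f}}
\begin{proof}
(a) Lemma~\ref{lem:rect}(b) gives $\|R_Nf\|_1\le2p\,\omega_1(f,1/d)$, so Theorem~\ref{th:f}(a) applies. If $\phi$ is monotone and integrable on $(0,1)$, then
\[
\int_0^{1-h}|\phi(x+h)-\phi(x)|\,dx=\Bigl|\int_{1-h}^1\phi-\int_0^h\phi\Bigr| .
\]
Let $f\in L^2$ be monotone in each variable, and let $D_i=\{u_i\le\delta\}\cup\{u_i\ge1-\delta\}$ with $\delta<1/2$. By Fubini's theorem and the Cauchy--Schwarz inequality,
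\[
\omega_1(f,\delta)\le\max_i\int_{D_i}|f|\le\sqrt{2\delta}\,\max_i\|f\mathbf 1_{D_i}\|_2=o(\sqrt\delta).
\]

(b) Lemma~\ref{lem:rect}(b) gives $\sqrt d\,\|R_Nf\|_\infty=O(d^{1/2-\alpha T_d})$. For equal offsets, $f=w_\alpha(u_1)$ and $d=2^m$, we have $B_d=d^{1/2-\alpha T}w_\alpha(V_1^1)$. This does not tend to zero when $\alpha=1/(2T)$.

(c) We count divisors, as Bakhvalov (1961) did for lattice rules of random size. We may assume $\alpha\le1/2$. By Lemma~\ref{lem:rect}(d), $\sum_k|k|^{3\alpha/2}|\hat f(k)|^2<\infty$. The entries of $k\ne0$ have $O(|k|^{\alpha/2})$ common divisors. By Lemma~\ref{lem:rect}(a),
\[
\sum_dd^{\alpha}\|R_df\|_2^2\le\sum_{k\ne0}|\hat f(k)|^2\sum_{d\mid k}d^\alpha<\infty .
\]
Each $d\le M$ with $d\|R_df\|_2^2>d^{-\alpha/2}$ contributes at least $M^{\alpha/2-1}$ to the left side. There are therefore $O(M^{1-\alpha/2})$ such $d$. Along the remaining sample sizes, $\E B_d^2\le d\|R_Nf\|_2^2\le d\|R_df\|_2^2\to0$.
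\end{proof}

\subsection{Proof of Theorem \ref{th:V}}
\begin{proof}
If $f\in\mathcal F$, then $R_Nf/2\in\mathcal F$ and $\|R_Nf\|_2\le\eps_d\to0$. Also $\E B_d(f)^2\le\kappa_d\eps_d^2$. By Theorem~\ref{th:main}, both conditions are sufficient.

For necessity in (a) we use the category argument of the Vitali--Hahn--Saks theorem. The set $\mathcal F$ is complete in the $L^2$ metric, and each $B_d$ is linear and continuous in mean square. Fix $\eta>0$. The sets
\[
F_m=\{f\in\mathcal F:\ \Prob(|B_d(f)|>\eta)\le\eta\text{ for all }d\ge m\}
\]
are closed, and they cover $\mathcal F$ by Theorem~\ref{th:main}(a). By Baire's theorem, some $F_m$ contains $\{f\in\mathcal F:\|f-f_0\|_2\le\delta\}$, with $f_0\in\mathcal F$ and $\delta>0$.

Let $h\in\mathcal F$ and $\|h\|_2\le\delta$. The functions $f_0+h\mathbf 1_{\{f_0h\le0\}}$ and $f_0-h\mathbf 1_{\{f_0h>0\}}$ both belong to this ball, and their difference is $h$. Hence $\Prob(|B_d(h)|>2\eta)\le2\eta$ for $d\ge m$. For large $d$ we may take $h=L_Ng_d$, and then $B_d(h)=G_d(g_d)$ by Lemma~\ref{lem:rect}(c). As $\eta$ is arbitrary, $G_d(g_d)\to0$ in probability.

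For necessity in (b), Theorem~\ref{th:main}(c) gives $\|B_d(f)\|_2\to0$ for each $f$. By the uniform boundedness principle, the operator norms of the $B_d$ are bounded. Since $G_d=B_dL_N$ and $L_N$ is an isometry, $\kappa_d$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}
\begin{proof}
Constants depend only on $f$, and it suffices to consider large $d$. Build $S_d^0=S_d^0(f)$ from the same permutations $\pi_{1,i}$ and fresh independent offsets. Then $S_d^0$ is independent of $B_d$. Theorem~\ref{th:main}, \eqref{ord} and \eqref{sd} give
\[
\|S_d-S_d^0-B_d\|_2\le2\sqrt2\,\eps_d,\qquad|s_d-\sigma|\le3\eps_d+\|f\|_2/(d-1).
\]
By Loh's theorem, $\sup_x|\Prob(S_d^0\le x)-\Phi(x/\sigma)|\le C(d^{-1/2}+\eps_d)$. Conditioning on $B_d$ proves \eqref{mix} with $S_d^0+B_d$ in place of $S_d$. By Chebyshev's inequality, these two variables differ by more than $\eps_d^{2/3}$ with probability at most $8\eps_d^{2/3}$. The function $x\mapsto\E\Phi((x-B_d)/\sigma)$ is Lipschitz with constant at most $1/\sigma$, so \eqref{mix} follows.

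Since $\E B_d=0$, Taylor's formula gives
\[
|\E\Phi((x-B_d)/\sigma)-\Phi(x/\sigma)|\le\E B_d^2/\sigma^2\le d\eps_d^2/\sigma^2 .
\]
Moreover $\eps_d^{2/3}=(d\eps_d^2)^{1/3}(d^{-1/2})^{2/3}\le d\eps_d^2+d^{-1/2}$. This proves the bound on $\Delta_d$. For $\alpha$-H\"older $f$ we have $\eps_d=O(d^{-\alpha})$.

For sharpness take $f=(u_1-\frac12)(u_2-\frac12)+w_\alpha(u_1)$, equal offsets, $T=1$ and $d=2^m$. Then $B_d=d^{1/2-\alpha}w_\alpha(V_1^1)+O(d^{-3/2})$, and
\[
\E\Phi(1-B_d/\sigma)-\Phi(1)=\frac{\Phi''(1)\,\|w_\alpha\|_2^2}{2\sigma^2}\,d^{1-2\alpha}\,(1+o(1)),
\]
with $\Phi''(1)\ne0$. The right side of \eqref{mix} is $O(d^{-1/2}+d^{-2\alpha/3})$, which is $o(d^{1-2\alpha})$ when $\alpha<3/4$. Take $x=\sigma$ to conclude.
\end{proof}

\subsection{Proof of Theorem \ref{th:seg}}

We first show that averaging over a line segment vector can leave a fixed share of the variance, however large $d$ is.

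\begin{lemm}\label{lem:inv}
Let $(V_1,\dots,V_d)$ satisfy \eqref{seg}. There is a continuous $g:[0,1]\to[-1,1]$ with $g(0)=g(1)=0$ such that $d^{-1}\sum_lg(V_l)$ has standard deviation at least $1/4$.
\end{lemm}

\begin{proof}
Discard values of $K$ of probability zero. The marginals have no atoms, so every $b_{lk}$ is nonzero. The multiplicative group $\Gamma\subset(0,\infty)$ generated by the $|b_{lk}|$ is isomorphic to $\mathbb Z^s$ for some $s\ge0$. A large box in $\mathbb Z^s$ gives a finite nonempty set $\Lambda\subset\Gamma$ with
\[
\#\bigl(\Lambda\,\triangle\,|b_{lk}|\Lambda\bigr)\le\#\Lambda/100\qquad\text{for all }l,k .
\]

For a trigonometric polynomial $\phi$ with real frequencies, let $\M(\phi)$ be its constant term. Then $\int_0^1\phi(nx)\,dx\to\M(\phi)$ as $n\to\infty$. Define
\[
H(y)=\sqrt{2/\#\Lambda}\ \sum_{\lambda\in\Lambda}\cos(2\pi\lambda y).
\]
We have $\M(H)=0$, $\M(H^2)=1$ and $\M\bigl((H(b_{lk}\,\cdot)-H)^2\bigr)\le1/100$.

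To control the fourth moment, choose an integer $J\ge\M(H^4)$ and reals $c_1,\dots,c_J$ that are linearly independent over the countable field $\mathbb Q(\Gamma)$. Put $F(y)=J^{-1/2}\sum_jH(c_jy)$. If $\phi_1,\dots,\phi_J$ have frequencies in $\mathbb Q(\Gamma)$, linear independence gives
\[
\M\Bigl(\prod_j\phi_j(c_j\,\cdot)\Bigr)=\prod_j\M(\phi_j).
\]
Moments of $F$ are therefore computed as for a sum of independent variables:
\[
\M(F)=0,\quad\M(F^2)=1,\quad\M(F^4)\le3+\frac{\M(H^4)}J\le4,\quad\M\bigl((F(b_{lk}\,\cdot)-F)^2\bigr)\le\frac1{100}.
\]

By Dirichlet's approximation theorem, there is a sequence of integers $n\to\infty$ along which the finitely many numbers $nc_j\lambda a_{lk}$, $\lambda\in\Lambda$, all tend to $0$ modulo $1$. Along it, $F(na_{lk}+y)-F(y)\to0$ uniformly in $y$. Hence
\[
\|F(nV_l)-F(nW)\|_2\le\tfrac1{10}+o(1)\qquad\text{for every }l .
\]
Let $\psi(y)=\max(-2,\min(2,y))$. This function is $1$-Lipschitz and $|y-\psi(y)|\le y^2/8$. So $\|F(nW)-\psi(F(nW))\|_2\le\frac14+o(1)$, while $F(nW)$ has standard deviation $1+o(1)$.

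Set $g_0(x)=\psi(F(nx))/2$. By the triangle inequality, $d^{-1}\sum_lg_0(V_l)$ has standard deviation at least $\frac12(1-\frac14-\frac1{10})-o(1)$, which exceeds $0.3$ for a large $n$. Multiply $g_0$ by a continuous cutoff to obtain $g$ with $|g|\le1$, $g(0)=g(1)=0$ and $\|g-g_0\|_2\le0.05$. The $V_l$ are uniform, so the standard deviation changes by at most $0.05$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seg}]
Increasing $\gamma_d$ enlarges the set in question, so assume $\gamma_d\ge d^{-1/2}$. Put $Q_d(f)=d^{-1/2}B_d(f)$. By Theorem~\ref{th:main}, $(\bar X_d-I-Q_d(f))/\gamma_d$ is bounded in mean square. The set is thus contained in the union over $m\in\mathbb N$ of the closed sets
\[
F_m=\{f\in C([0,1]^p):\ \Prob(|Q_d(f)|>m\gamma_d)\le1/200\text{ for all }d\}.
\]
Suppose that $F_m$ contains a closed ball of radius $\delta>0$. Taking differences gives
\begin{equation}\label{ball}
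\Prob\bigl(|Q_d(h)|>2m\gamma_d/\delta\bigr)\le1/100
\end{equation}
for all $d$ and all continuous $h$ with $\|h\|_\infty\le1$.

Choose $d$ with $2m\gamma_d/\delta<1/8$, and take $g$ from Lemma~\ref{lem:inv}. The function $h(u)=g(Nu_1\bmod1)$ is continuous, and $Q_d(h)=d^{-1}\sum_lg(V_l^1)-\int g$ by Lemma~\ref{lem:rect}(c). Since $|Q_d(h)|\le2$,
\[
\tfrac1{16}\le\E Q_d(h)^2\le\tfrac1{64}+4\,\Prob\bigl(|Q_d(h)|>\tfrac18\bigr).
\]
The last probability is at least $3/256>1/100$, which contradicts \eqref{ball}. So each $F_m$ is nowhere dense.
\end{proof}

\subsection{Proof of Proposition \ref{pr:ccv}}
\begin{proof}
Let $\W=(W_1,\dots,W_p)$ collect the uniform variables in \eqref{ccv} for the $p$ coordinates, and let $g=R_Nf$. Apply Lemma~\ref{lem:var}, conditionally on $\W$, to the $p$ permutations that shuffle the vectors \eqref{ccv}. It gives
\[
\bigl\|B_d-\sqrt d\,\E[g(\V_1)\mid\W]\bigr\|_2\le\sqrt2\,\|g\|_2\to0 .
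\]
Let $A$ be the event that no coordinate of $\V_1$ receives the first entry of \eqref{ccv}. It is independent of $\W$, and $\Prob(A)=(1-1/d)^p$. Given $A$ and $\W$, the point $\V_1$ is uniform on the grid $(k+\W)/(d-1)$, so the conditional mean of $g(\V_1)$ is $R_{d-1}g(\W)$.

The point $\V_1$ is uniform on the cube both unconditionally and given $A$, hence also given $A^c$. By Jensen's inequality, $A^c$ contributes at most $\sqrt d\,(p/d)\|g\|_2$ in $L^2$ norm. By Lemma~\ref{lem:rect}(a),
\[
\bigl\|B_d-(1-1/d)^p\sqrt d\,R_{N(d-1)}f(\W)\bigr\|_2\to0 .
\]
Theorem~\ref{th:main}(a) now gives the criterion.

If $f$ is $\alpha$-H\"older, then $\sqrt d\,\|R_{N(d-1)}f\|_\infty=O(d^{1/2-(T+1)\alpha})$, which tends to zero for $\alpha>1/(2T+2)$. For $\alpha=1/(2T+2)$ take
\[
f(u)=\sum_{n\ge1}M_n^{-\alpha}\cos(2\pi M_nu_1),\qquad M_n=2^{nT}(2^n-1).
\]
This function is H\"older with exponent $\alpha$, hence with every smaller exponent. At $d=2^n$ we have $N(d-1)=M_n$. The functions $\sqrt d\,R_{M_n}f$ are uniformly bounded, and their Fourier coefficient at $(1,0,\dots,0)$ is $\sqrt d\,M_n^{-\alpha}/2\to1/2$. They cannot tend to zero in measure.
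\end{proof}

\subsection{Proof of Proposition \ref{pr:aj}}
\begin{proof}
Let $\beta>1/2$, and define $q_j\ge0$ by $q_j^2=\sum_{2^j\le|k|<2^{j+1}}|\hat f(k)|^2$. By Lemma~\ref{lem:rect}(d), $\sum_{j\ge J}q_j^2=O(J^{-2\beta})$. The Cauchy--Schwarz inequality gives $\sum_{J\le j<2J}q_j=O(J^{1/2-\beta})$. Summing over powers of two $J$ shows that $\sum_jq_j<\infty$.

Write $V_l^i=Y^i_{\tau_i(l)}$, where $Y^i$ is \eqref{aj} built from $W_i$, and condition on the permutations $\tau_i$. Each $\V_l$ remains uniform. Let $g=R_Nf$. At most $2p$ indices $l$ have $\tau_i(l)\in\{1,d\}$ for some $i$. They contribute at most $2p\|g\|_2/\sqrt d$ to $\|B_d\|_2$.

Split $g=\sum_{i\le p}\sum_{n\ge0}g_{i,n}$, where $g_{i,n}$ keeps the frequencies $k$ such that $2^n\le|k|<2^{n+1}$ and $i$ is the first index with $|k_i|=|k|$. For each remaining $l$, the variable $g_{i,n}(\V_l)$ is a trigonometric polynomial in $\W$. The $i$-th entries of its frequencies have absolute values in
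\[
\bigl[2^{\,n+\tau_i(l)-2},\ 2^{\,n+\tau_i(l)-1}\bigr).
\]
These intervals are disjoint for distinct $l$, so the terms are orthogonal. Let $2^m\le N<2^{m+1}$. Lemma~\ref{lem:rect}(a) gives $\|g_{i,n}\|_2\le q_{m+n}+q_{m+n+1}$. Hence, uniformly in the $\tau_i$,
\[
\|B_d\|_2\le\sum_{i,n}\|g_{i,n}\|_2+o(1)\le2p\sum_{j\ge m}q_j+o(1)\longrightarrow0 .
\]

For the converse, a counterexample with $\beta=1/2$ suffices. Put
\[
H_d(x)=\frac1{\sqrt{4d}}\sum_{j=1}^{8d}\cos(2\pi2^jx),\qquad g_d=\sin H_d,\qquad h_d(u)=d^{-1/2}g_d(d^Tu_1).
\]
The function $H_d$ is even and has period $1/2$. For each $l$ we thus have $H_d(Y_l)=H_d(2^sW)$ for some $0\le s\le d-2$, and
\[
\|g_d(Y_l)-g_d(W)\|_2^2\le\|H_d(2^sW)-H_d(W)\|_2^2=\frac s{4d}\le\frac14 .
\]
By the Salem--Zygmund theorem, $\Var g_d(W)\to(1-e^{-2})/2>0.65^2$. Therefore
\[
B_d(h_d)=\frac1d\sum_lg_d(Y_l^1)-\int g_d
\]
has standard deviation at least $0.15$ for large $d$. It is bounded by $2$, so it does not tend to zero in probability along any subsequence.

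We have $\|h_d\|_\infty\le d^{-1/2}$, and $h_d$ has Lipschitz constant at most $e^{cd}$ for some $c=c(T)\ge1$. Choose integers $d_1\ge2$ and $d_{m+1}\ge e^{4cd_m}$, and let $f=\sum_mh_{d_m}$. Put $L=\log(1/\delta)$. The terms with $cd_m<L/2$ contribute $O(e^{L/2}\delta)=O(\sqrt\delta)$ to $\omega_\infty(f,\delta)$. The others contribute at most twice the sum of their supremum norms, which is $O(L^{-1/2})$. So $f$ has the required modulus of continuity.

Finally let $d=d_m$. The sum $\sum_{j<m}h_{d_j}$ has Lipschitz constant $O(d^{1/4})$, so it contributes $O(d^{-1/4})$ to $B_d$ by Lemma~\ref{lem:rect}(b). The terms with $j>m$ contribute at most $2\sqrt d\sum_{j>m}d_j^{-1/2}\to0$. Thus $B_d(f)=B_d(h_d)+o(1)$ along $(d_m)$, and \eqref{clt} fails by Theorem~\ref{th:main}(a).
\end{proof}

\subsection{Proof of Proposition \ref{pr:good}}
\begin{proof}
If $T_d=\infty$ then $B_d=0$. In general $\E B_d^2\le\kappa_d\eps_d^2$, so by Theorem~\ref{th:main} it suffices to bound $\kappa_d$. For independent offsets $\kappa_d=1$. In case (c), condition on the shuffling permutations, if any. Each $\V_l$ is then uniform, and it is independent of $\V_{l'}$ unless $l$ and $l'$ share a block in some coordinate. There are at most $2p$ such indices $l'\ne l$, so $\kappa_d\le2p+1$.
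\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aistleitner, C., Hofer, M. and Tichy, R. (2012). A central limit theorem for Latin hypercube sampling with dependence and application to exotic basket option pricing. \emph{Int. J. Theor. Appl. Finance} 15. arXiv:1311.4698.

Arvidsen, N. I. and Johnsson, T. (1982). Variance reduction through negative correlation, a simulation study. \emph{J. Stat. Comput. Simul.} 15, 119--127.

Bakhvalov, N. S. (1961). An estimate of the mean remainder term in quadrature formulae. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 1, 64--77.

Casarin, R., Craiu, R. V., Frattarolo, L. and Robert, C. P. (2021). Living on the edge: an unified approach to antithetic sampling. arXiv:2110.15124. Published in \emph{Statist. Sci.} 39 (2024), 115--136.

Craiu, R. V. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Ann. Statist.} 33, 661--697.

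del Junco, A. and Rosenblatt, J. (1979). Counterexamples in ergodic theory and number theory. \emph{Math. Ann.} 245, 185--197.

Gaffke, N. and R\"uschendorf, L. (1981). On a class of extremal problems in statistics. \emph{Math. Operationsforsch. Statist. Ser. Optim.} 12, 123--135.

Hakimi, F. (2025). Robust estimation with Latin hypercube sampling: a central limit theorem for Z-estimators. arXiv:2502.06321.

Ibragimov, I. A. (1967). The central limit theorem for sums of functions of independent variables and sums of the form $\sum f(2^kt)$. \emph{Theory Probab. Appl.} 12, 596--607.

Loh, W.-L. (1996). On Latin hypercube sampling. \emph{Ann. Statist.} 24, 2058--2080.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 239--245.

Owen, A. B. (1992). A central limit theorem for Latin hypercube sampling. \emph{J. Roy. Statist. Soc. Ser. B} 54, 541--551.

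Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34, 1884--1910.

Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA} 33, 333--338.

Schmidt, K. (1981). Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. \emph{Ergodic Theory Dynam. Systems} 1, 223--236.

Stein, M. (1987). Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29, 143--151.

\endgroup
\end{document}
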